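# A Parameterized Approximation Scheme for Socially Fair Subspace Clustering with Any Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Socially fair subspace clustering asks for $k$ linear subspaces of dimension $q$ that minimize the largest average cost among $\ell$ groups of points. Gorantla, Gowda, Deshpande and Louis approximate it within a factor $O(\sqrt z\,\ell^{1/z})$, where $z$ is the exponent of the distances, in time exponential in $\ell$. We give a randomized $(1+\varepsilon)$-approximation whose running time is a function of $k,q,\varepsilon$ times a fixed polynomial in the input length. Neither guarantee depends on $\ell$ or $z$. For $n$ points on a polynomial grid in $\mathbb R^d$, the time is $2^{\mathrm{poly}(k,q,1/\varepsilon)}(nd)^{1.01}$. The scheme extends to affine subspaces and to every monotone norm of the distances, a class of objectives for which such schemes were known in center-based clustering.

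## 1 Introduction

Subspace clustering summarizes a set $X$ of $n$ points in $\mathbb R^d$ by a few low-dimensional subspaces. A *solution* is a tuple $V=(V_1,\dots,V_k)$ of linear subspaces of dimension $q$, where $1\le q<d$. Subspaces of smaller dimension are enlarged arbitrarily. A point $x$ pays the Euclidean distance $\operatorname{dist}(V,x)=\min_i\operatorname{dist}(V_i,x)$. A solution with a small total cost can still represent one demographic group poorly, which motivates the following problem.

**Definition 1 (socially fair $(q,k,z)$ linear subspace clustering [GGDL22]).** Given a partition of $X$ into groups $X_1,\dots,X_\ell$ and a number $z\ge1$, find a solution $V$ minimizing
$$\max_{j\in[\ell]}\Big(\frac1{|X_j|}\sum_{x\in X_j}\operatorname{dist}(V,x)^z\Big)^{1/z}.$$

**Subspace Clustering.** For one group, approximation schemes with running time $d\,n^{\mathrm{poly}(k,q,1/\varepsilon)}$ go back to [HV02, DRVW06]. Faster algorithms use coresets. These exist for points on a polynomial grid [EV05, VX12, TWZ+22], but in general there are no small coresets even for two planes in $\mathbb R^3$ [Har04]. Deciding whether the optimum is zero is NP-hard when $k$ is part of the input [MT82]. Bentert et al. [BFG+26] show that exact clustering by lines in the plane is W[1]-hard in $k$. They ask whether clustering by affine subspaces has any fixed-parameter approximation in $k$ and $d$.

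**Socially Fair Clustering.** The objective was introduced for centers in [ABV21, GSV21]. For subspaces, [GGDL22, Theorem 12] gives the ratio $\sqrt2\,\ell^{1/z}\gamma_z(1+\varepsilon)$, with $\gamma_z\approx\sqrt{z/e}$. That algorithm tries all $k^{|S|}$ partitions of a set $S$ that contains a coreset of every group. For $k=1$ and $z=2$, Song, Vakilian, Woodruff and Zhou [SVWZ24] obtain the ratio $1+\varepsilon$ in time $(2\ell)^{\mathrm{poly}(\ell,q,1/\varepsilon)}n^{O(1)}$.

For centers, Abbasi et al. [ABB+23] removed the exponential dependence on $\ell$. They give a $(1+\varepsilon)$-approximation, parameterized by $k$ and $\varepsilon$, for every monotone norm of the distances. We treat subspaces in the same generality.

**Definition 2 (norm subspace clustering).** Let $F$ be a norm on $\mathbb R^X$ that is *monotone*: $F(y)\le F(y')$ whenever $0\le y\le y'$. Find a solution $V$ minimizing
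$$\operatorname{cost}(V)=F\big((\operatorname{dist}(V,x))_{x\in X}\big).$$
The minimum is denoted by $\mathsf{OPT}$.

We assume that, given $y\ge0$, we can compute in time $T_F$ the value $F(y)$ and a *dual vector* $w\ge0$ satisfying
$$\langle w,y\rangle=F(y),\qquad \langle w,y'\rangle\le F(y')\quad\text{for all }y'\ge0.\tag{1}$$
The positive part of any subgradient qualifies. For Definition 1, take $w_x=(y_x/F(y))^{z-1}/|X_j|$ on a most expensive group $X_j$, and $w_x=0$ elsewhere. Hölder's inequality gives (1), and $T_F=O(n)$. Definition 2 also covers $z=\infty$, weighted and overlapping groups, ordered weighted objectives, and the cascaded norms of [CMV22].

Let $L\ge\max\{2,\log_2(nd)\}$ bound the bit length of the numerators and denominators of all coordinates. We also require $2^{-L}\le F(e_x)\le 2^L$ for each standard basis vector $e_x$, which is automatic in Definition 1. Running times count operations on real numbers, including roots and powers. From now on, $\mathrm{poly}$ without arguments denotes a polynomial in $k,q,1/\varepsilon$ only.

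**Our Contributions.**

- We give a $(1+\varepsilon)$-approximation for norm subspace clustering in time $f(k,q,\varepsilon)\,(nd+T_F)\,n^{0.01}L^3$ (Theorem 6(a)). For general $k$ and $q$, we know of no earlier constant-factor approximation for Definition 1 that is fixed-parameter tractable in $k$ and $q$, even on a polynomial grid.
- With another setting of one parameter, the algorithm runs in time $(nd+T_F)L^{\mathrm{poly}}$ (Theorem 6(b)). On a polynomial grid, Definition 1 is therefore approximated in time $2^{\mathrm{poly}}(nd)^{1.01}$.
- Both bounds extend to affine subspaces (Corollary 10). The single-group case answers the question of [BFG+26] when the polynomial is taken in the input length.

**Techniques and Their Sources.** Sampling points according to a dual vector is an idea of [ABB+23]. Their algorithm guesses the cluster of each sampled point, so its running time is exponential in the number of rounds. We instead turn each sample into a constraint that names no cluster. A Ramsey-type theorem shows that each constraint removes, in expectation, a definite fraction of the remaining candidate solutions. Polylogarithmically many rounds then suffice, and the running time is polynomial in their number.

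We also use adaptive growth of a span [DRVW06, DV07] and elimination of candidates in the manner of the halving algorithm [Lit88]. The Ramsey-type theorem builds on ideas from [Pór18] and [EV05], as explained in Section 4.

## 2 Framework

This section reduces the problem to an oracle that works inside a subspace of small dimension. Fix $\varepsilon\in(0,1]$ and put
$$\gamma=\varepsilon/24,\qquad R=2^{2L},\qquad \tau=\gamma\,2^{-(q+3)^2L},\qquad J=\lceil kq/\gamma^2\rceil .$$
Every point has length at most $R$, so every solution costs at most $n2^LR\le2^{4L}$.

The case $\mathsf{OPT}=0$ is solved by a standard search (cf. [LM05]). Start with $k$ zero subspaces, take an uncovered point, and branch on the subspace of dimension less than $q$ that receives it. The search has at most $k^{kq}$ leaves. We therefore assume $\mathsf{OPT}>0$.

**Lemma 3.** $\mathsf{OPT}\ge2^{-(q+2)^2L}$. Consequently $F(\tau\mathbf 1)\le\gamma\,\mathsf{OPT}$.

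*Proof.* Since $\mathsf{OPT}>0$, some optimal subspace $V_i^*$ is the nearest one to $q+1$ linearly independent points $x_0,\dots,x_q$. Their coordinate matrix has a nonsingular square submatrix of order $q+1$. The absolute determinant of this submatrix is at least $2^{-(q+1)^2L}$, and its singular values are at most $2^{2L}$. Its least singular value $\sigma$ is thus at least $2^{-((q+1)^2+2q)L}$.

The projections of the $x_j$ onto $V_i^*$ satisfy a linear dependence with a unit coefficient vector $\alpha$. Hence
$$\sigma\le\Big\|\sum_j\alpha_jx_j\Big\|\le\sqrt{q+1}\,\max_j\operatorname{dist}(V_i^*,x_j)\le 2^{2L}\,\mathsf{OPT}.$$
This gives the first claim. The second follows from $F(\tau\mathbf 1)\le2^{2L}\tau$. ∎

**Definition 4 (the oracle Fair-Subspaces).** The oracle receives a subspace $U$ with $q\le\dim U\le kq+J$. It returns a solution $\widehat V$ and a nonempty list $W$ of at most $N$ points of $X$. It has *success probability* $p$ if the following holds. For every fixed $t\in[\tau,\infty)^X$ and every fixed solution $V'$ whose subspaces lie in $U$, with probability at least $p$,

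1. $\operatorname{cost}(\widehat V)\le F(t)/(1-8\gamma)$, or
2. some $x\in W$ has $\operatorname{dist}(V',x)>t_x$.

The oracle is told neither $t$ nor $V'$.

**Overview of the framework.** In the analysis, $V'$ is the projection of an optimal solution onto $U$, and $t$ slightly exceeds the optimal distances. The first outcome then improves the current solution. The second supplies a point whose addition brings $U$ closer to the optimal subspaces, and this can happen only boundedly often.

> **Algorithm 1: Framework**
>
> Start with any solution $V$ and perform $I=\lceil((q+2)^2+4)L/\gamma\rceil$ phases. In each phase, set $V^0:=V$ and run the following trial $\lceil(N/p)^J\ln(3I)\rceil$ times.
>
> 1. Set $U:=V_1^0+\dots+V_k^0$.
> 2. Repeat $J$ times:
>    - Let $(\widehat V,W):=\text{Fair-Subspaces}(U)$.
>    - If $\operatorname{cost}(\widehat V)<\operatorname{cost}(V)$, set $V:=\widehat V$.
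>    - Pick $x\in W$ uniformly and set $U:=U+\mathbb Rx$.
>
> After the last phase, return $V$.

**Theorem 5.** With probability at least $2/3$, Algorithm 1 returns a solution of cost at most $(1+\varepsilon)\mathsf{OPT}$.

*Proof.* Consider a phase with $\Lambda=\operatorname{cost}(V^0)>(1+\varepsilon)\mathsf{OPT}$, so that $\mathsf{OPT}\le(1-12\gamma)\Lambda$. Fix an optimal solution $V^*$ and define
$$o_x=\operatorname{dist}(V^*,x),\qquad a_x=\operatorname{dist}(V^0,x),\qquad t_x=o_x+\gamma(o_x+a_x)+\tau .$$
By Lemma 3, $F(t)\le\mathsf{OPT}+3\gamma\Lambda\le(1-9\gamma)\Lambda$. Outcome 1 therefore gives a solution of cost at most $(1-\gamma)\Lambda$.

Write $\Pi_U$ for the orthogonal projection onto $U$. In each step, let $V_i'$ be a $q$-dimensional subspace of $U$ containing $\Pi_UV_i^*$. Call the chosen point $x$ a *witness* if $\operatorname{dist}(V',x)>t_x$. Conditioned on the past, a step has outcome 1 or chooses a witness with probability at least $p/N$.

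We claim that the $J$ points chosen in a trial cannot all be witnesses. Let $U_0=\sum_iV_i^0$. Let $Z$ be the projection of $\sum_iV_i^*$ onto $U_0^\perp$, so $\dim Z\le kq$.

Consider a witness $x$. Let $v$ be its nearest point in $\bigcup_iV_i^*$, and let $U^+=U+\mathbb Rx$. Since $x\in U^+$, we have $\|x-\Pi_{U^+}v\|\le o_x$. Thus
$$t_x<\|x-\Pi_Uv\|\le o_x+\|\Pi_{U^+}v-\Pi_Uv\| .$$
It follows that $U^+\ne U$, and that a unit vector $h\in U^+\cap U^\perp$ satisfies $|\langle h,v\rangle|>\gamma(o_x+a_x)$.

The projection of $v$ onto $U_0^\perp$ lies in $Z$ and has length at most $o_x+a_x$. Since $h\perp U_0$, we get $\|\Pi_Zh\|>\gamma$. The vectors $h$ from different steps are orthonormal, so the sum of their values $\|\Pi_Zh\|^2$ is at most $kq$. Hence there are fewer than $J$ witnesses.

A trial therefore reaches outcome 1 with probability at least $(p/N)^J$, and the phase fails to do so with probability at most $1/(3I)$. With probability at least $2/3$, every phase that starts above $(1+\varepsilon)\mathsf{OPT}$ multiplies the cost by at most $1-\gamma$. Since $2^{4L}(1-\gamma)^I<\mathsf{OPT}$, not all phases can then start above that value. The cost never increases, and the theorem follows. ∎

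## 3 Implementation of Fair-Subspaces

We now construct the oracle and obtain the main result.

**Theorem 6.** There is a randomized algorithm that, with probability at least $2/3$, returns a $(1+\varepsilon)$-approximation for norm subspace clustering. It can be run within either of the following time bounds:

(a) $f(k,q,\varepsilon)\,(nd+T_F)\,n^{0.01}L^3$, for a computable function $f$;

(b) $(nd+T_F)\,L^{\mathrm{poly}(k,q,1/\varepsilon)}$.

In particular, this holds with $T_F=O(n)$ for socially fair $(q,k,z)$ linear subspace clustering, for all $\ell$ and $z$.

The geometric tool is a way to replace many parameter vectors by one that is nearly as good as most of them, for all affine functions at once. Fix an integer $D\ge1$ and numbers $\delta,\zeta\in(0,1)$. A point $c\in\mathbb R^D$ *undercuts* a sequence $Y$ in $\mathbb R^D$ if, for every affine function $g$ with $|g(c)|\ge\zeta\|\nabla g\|$, at most $\delta|Y|$ terms $\theta$ of $Y$ satisfy
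$$|g(\theta)|<(1-\delta)|g(c)| .$$

For sequences $A,B$ with $A$ nonempty, define $c(A,B)$ as follows. If their affine hulls meet in exactly one point, it is that point. Otherwise it is the first term of $A$. Put $s=\lceil2(D+1)^3/\delta^2\rceil$.

**Theorem 7.** Every sequence of $M$ points in $[-2,2]^D$ has disjoint subsequences $A,B,Y$ with
$$1\le|A|\le D+1,\qquad 0\le|B|\le D+1,\qquad |Y|=s,$$
such that $c(A,B)$ undercuts $Y$. Here $M\ge2$ can be taken to be either

(a) a computable function of $D$ and $\delta$ alone, or

(b) $(2+\log(1/\zeta))^{\mathrm{poly}(D,1/\delta)}$.

The proof is in Section 4.

**Parametrizing the subspaces.** Let $m=\dim U$, and identify $U$ isometrically with $\mathbb R^m$. Write $\bar x=\Pi_Ux$ and $h_x=\operatorname{dist}(U,x)$. The oracle chooses matrices $G_1,\dots,G_k\in\mathbb R^{m\times q}$ with independent entries, each uniform among the multiples of $\gamma/(mq)$ in $[-1,1]$.

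A *parameter* is a tuple $\theta=(\Theta_1,\dots,\Theta_k)$ of $m\times q$ matrices, viewed as a point of $\mathbb R^D$ with $D=kmq$. The column spaces of the $\Theta_i$ give a solution $V(\theta)$. Define
$$\rho_{x,i}(\theta)=\big(\bar x-\Theta_iG_i^T\bar x,\ h_x\big)\in\mathbb R^{m+1}.$$
This vector is affine in $\theta$, and its length is at least $\operatorname{dist}(V(\theta),x)$.

Let $\mathcal U$ be a $\gamma$-net of the unit sphere of $\mathbb R^{m+1}$, of size $2^{\mathrm{poly}}$. Put
$$g_{x,i,u}(\theta)=\langle u,\rho_{x,i}(\theta)\rangle,\qquad \phi_x(\theta)=\min_{i\in[k]}\max_{u\in\mathcal U}|g_{x,i,u}(\theta)| .$$
Then, for every $\theta\in\mathbb R^D$,
$$\phi_x(\theta)\ge(1-\gamma)\operatorname{dist}(V(\theta),x).\tag{2}$$

Conversely, fix a solution $V'$ inside $U$, and let the columns of $Q_i$ be an orthonormal basis of $V_i'$. Call the guess *correct* if $\|G_i-Q_i\|\le\gamma$ in operator norm for all $i$. This has probability at least $2^{-\mathrm{poly}}$.

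For a correct guess, set $\Theta_i'=Q_i(G_i^TQ_i)^{-1}$. Then $\|\Theta_i'\|\le1/(1-\gamma)\le2$, so $\theta'\in[-2,2]^D$. With $e=\bar x-Q_iQ_i^T\bar x$, we have
$$\bar x-\Theta_i'G_i^T\bar x=e-\Theta_i'(G_i-Q_i)^Te .$$
This vector has length at most $(1+2\gamma)\|e\|$. Therefore
$$\phi_x(\theta')\le(1+2\gamma)\operatorname{dist}(V',x)\qquad\text{for all }x\in X.\tag{3}$$

**Sampling a candidate.** The *thresholds* are the numbers $\tau(1+\gamma)^j\le R$, for integers $j\ge0$. Let $\mathcal H$ consist of the facet hyperplanes of $[-2,2]^D$ and the hyperplanes $g_{x,i,u}=\pm r$, over all nonconstant $g_{x,i,u}$ and all thresholds $r$. Then $|\mathcal H|\le nL\,2^{\mathrm{poly}}$.

The oracle maintains a set $\mathcal K\subseteq[-2,2]^D$ of candidates. It is always a finite union of polytopes, each an intersection of closed halfspaces bounded by hyperplanes of $\mathcal H$.

Consider the tree whose nodes are the sequences of at most $D$ hyperplanes of $\mathcal H$ with linearly independent normals. The children of a node extend it by one hyperplane. A node is *alive* if the intersection of its hyperplanes meets $\mathcal K$.

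An alive node of depth less than $D$ has an alive child. Indeed, its flat meets one of the polytopes. This intersection has a vertex, and the normals of the constraints that are tight there span $\mathbb R^D$.

If $\mathcal K\neq\emptyset$, we can thus walk down from the root, always moving to a uniformly random alive child. The walk ends at depth $D$, in a single point of $\mathcal K$. Let $\mu_{\mathcal K}$ be the distribution of that point.

**Lemma 8.** For every chain $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ of such sets,
$$\sum_{j:\ \mathcal K_j\ne\emptyset}\mu_{\mathcal K_j}(\mathcal K_j\setminus\mathcal K_{j+1})\le(1+\ln|\mathcal H|)^D .$$

*Proof.* Rank the children of each node by how long they stay alive, longest first. While the child of rank $i$ is alive, at least $i$ children are alive. So a leaf whose path has ranks $i_1,\dots,i_D$ never has probability above $1/(i_1\cdots i_D)$. Each leaf contributes to at most one term of the sum, which is therefore at most $\big(\sum_{i\le|\mathcal H|}1/i\big)^D$. ∎

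**The oracle.** Use Theorem 7 with $\delta=\gamma/(4k)$ and $\zeta=\tau/(2R)$, and set
$$p_0=(D+2)^{-2}M^{-(s+2D+2)},\qquad T=\Big\lceil\frac{8(1+\ln|\mathcal H|)^D}{p_0}\Big\rceil,\qquad b=\Big\lceil\frac{8\ln(4T)}\gamma\Big\rceil .$$

> **Algorithm 2: Fair-Subspaces**
>
> Choose $G_1,\dots,G_k$, set $\mathcal K:=[-2,2]^D$, and let $W$ be empty. Perform $T$ rounds, stopping early if $\mathcal K$ becomes empty. In each round:
>
> 1. Choose lengths $|A|\in\{1,\dots,D+1\}$ and $|B|\in\{0,\dots,D+1\}$ uniformly. Draw the terms of $A$ and $B$ independently from $\mu_{\mathcal K}$. Set $c:=c(A,B)$.
> 2. Compute $y=(\operatorname{dist}(V(c),x))_{x\in X}$ and a dual vector $w$ for $y$.
> 3. Make $b$ independent draws from $X$, choosing $x$ with probability $w_xy_x/F(y)$. Append them to $W$.
> 4. For each draw $x$, let $r_x$ be the largest threshold not exceeding $(1-3\gamma)y_x$. Say that $\theta$ *improves* the draw if $r_x$ exists and $\phi_x(\theta)\le r_x$.
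> 5. Keep in $\mathcal K$ only the parameters that improve at least $\gamma b/2$ of this round's draws.
>
> Return the cheapest solution $V(c)$ seen, together with $W$.

Step 5 preserves the required form of $\mathcal K$, which is stored as its list of constraints.

**Lemma 9.** Suppose the guess is correct. Conditioned on the earlier rounds, a round removes a set whose expected $\mu_{\mathcal K}$-measure is at least $p_0/2$.

*Proof.* For the analysis, draw a sequence $Y$ of $s$ further independent samples from $\mu_{\mathcal K}$. Let $P_{\alpha\beta}$ be the probability that $c(A,B)$ undercuts $Y$, given $|A|=\alpha$ and $|B|=\beta$.

Among $M$ independent samples, there are at most $M^{s+2D+2}$ ways to place disjoint subsequences $A,B,Y$ of given lengths. Each placement succeeds with probability $P_{\alpha\beta}$, and by Theorem 7 some placement always succeeds. A union bound gives $\sum_{\alpha,\beta}P_{\alpha\beta}\ge M^{-(s+2D+2)}$. Thus $c$ undercuts $Y$ with probability at least $p_0$.

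Suppose it does, and consider a draw $x$ for which $r_x$ exists. By (2), for each $i\in[k]$ there is a function $g_i=g_{x,i,u_i}$ with
$$|g_i(c)|\ge(1-\gamma)y_x\ge\tau .$$
Also $\|\nabla g_i\|\le\|G_i^T\bar x\|\le2R$, so $|g_i(c)|\ge\zeta\|\nabla g_i\|$. If $\theta$ improves the draw, then for some $i$,
$$|g_i(\theta)|\le(1-3\gamma)y_x<(1-\delta)|g_i(c)| .$$

Hence each draw is improved by at most $k\delta s=\gamma s/4$ terms of $Y$. By double counting, at most $s/2$ terms improve $\gamma b/2$ or more draws. So at least half of $Y$ is removed.

Finally, $Y$ is independent of the round. The expected fraction of $Y$ that is removed thus equals the expected measure of the removed set. ∎

*Proof of Theorem 6.* We first verify Definition 4. Fix $t$ and $V'$, and condition on a correct guess.

By Lemmas 8 and 9, the expected number of rounds is at most $2(1+\ln|\mathcal H|)^D/p_0\le T/4$. So $\mathcal K$ ends up empty with probability at least $3/4$.

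Consider a round in which $F(t)\le(1-8\gamma)F(y)$. By (1), each draw satisfies
$$\mathbb E[t_x/y_x]\le\langle w,t\rangle/F(y)\le1-8\gamma .$$
By Markov's inequality, $t_x\le(1-7\gamma)y_x$ with probability at least $\gamma$. Call such a round *faulty* if fewer than $\gamma b/2$ draws have this property. By the Chernoff bound, this has probability at most $e^{-\gamma b/8}\le1/(4T)$.

With probability at least $1/2$, then, $\mathcal K$ ends up empty and no round is faulty. Suppose that in this event neither outcome of Definition 4 holds. Since outcome 1 fails, every round has $F(t)\le(1-8\gamma)F(y)$. So at least $\gamma b/2$ of its draws satisfy $t_x\le(1-7\gamma)y_x$, and hence
$$(1+\gamma)(1+2\gamma)t_x\le(1-3\gamma)y_x .$$
As $t_x\ge\tau$ and $y_x\le R$, the threshold $r_x$ of such a draw exists and is at least $(1+2\gamma)t_x$. Since outcome 2 fails, (3) gives $\phi_x(\theta')\le r_x$. Thus $\theta'$ survives every round, a contradiction.

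Algorithm 2 is therefore an oracle with $p\ge2^{-\mathrm{poly}}$, and its list has at most $Tb$ entries.

We turn to the running time. Put $\Xi=M\log_2(nL)$, with $M$ taken for the largest allowed $m$. Then $T,b,N\le\Xi^{\mathrm{poly}}$.

The stored constraints and the cube involve only $\Xi^{\mathrm{poly}}$ hyperplanes. By the vertex argument above, a node of depth $j$ is alive exactly when its flat and some $D-j$ of these hyperplanes meet in a single point that belongs to $\mathcal K$. Enumeration tests this in time $\Xi^{\mathrm{poly}}$. One sample from $\mu_{\mathcal K}$ needs at most $D|\mathcal H|$ such tests. So an oracle call takes time $(nd+T_F)L\,\Xi^{\mathrm{poly}}$.

Algorithm 1 makes $L\,\Xi^{\mathrm{poly}}$ calls. By Theorem 5, we obtain a $(1+\varepsilon)$-approximation in time
$$(nd+T_F)\,L^2\,\big(M\log_2(nL)\big)^{\mathrm{poly}} .$$
For (a), use Theorem 7(a) and $(\log_2(nL))^{\mathrm{poly}}\le2^{\mathrm{poly}}(nL)^{0.01}$. For (b), use Theorem 7(b), together with $\log(1/\zeta)\le\mathrm{poly}\cdot L$ and $\log_2(nL)\le2L$. ∎

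**Affine Subspaces.** A standard lifting handles subspaces that need not contain the origin.

**Corollary 10.** Theorem 6 also holds for clustering by $k$ affine subspaces of dimension $q\ge0$.

*Proof.* Let $\Delta=2^{5L+2}$ and $H=\lceil1+1/\varepsilon\rceil\Delta$. Apply Theorem 6 to the points $(x,H)$ with subspace dimension $q+1$. The new bit length is $O(L+\log(1/\varepsilon))$.

Replacing an affine subspace $E$ by the linear span of $E\times\{H\}$ increases no distance. So the output $V$ costs at most $1+\varepsilon$ times the affine optimum, and hence at most $2^{4L+1}$.

Every $V_i$ that is nearest to some lifted point thus passes within $\Delta$ of $(0,H)$. It therefore contains a vector $(a,1)$ with $\|a\|\le\varepsilon$. For each such $i$, return $E_i=\{u:(u,H)\in V_i\}$, which has dimension $q$. Choose the other $E_i$ arbitrarily.

If $(x,H)-(e,\beta)\in V_i$, then $x-e+\beta a\in E_i$. So $\operatorname{dist}(E_i,x)\le(1+\varepsilon)\operatorname{dist}(V_i,(x,H))$. The resulting ratio is $(1+\varepsilon)^2$, and we rescale $\varepsilon$. ∎

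For $q=0$ this is center-based clustering, where the algorithm of [ABB+23] has a better dependence on $k$ and $\varepsilon$.

## 4 Finding an Undercutting Point

It remains to prove Theorem 7.

**Arbitrary Scales.** Part (a) uses a phenomenon established by Pór [Pór18, Theorem 1.3]: every long sequence of vectors in general position has a subsequence whose coordinates, in a suitable basis, have geometrically growing ratios. We need each basis direction to be determined by a few other terms of the sequence, so we give a direct proof. Like Pór's, it uses linear functions that vanish at the two ends of the sequence.

*Proof of Theorem 7(a).* Lift each point $\theta$ to $(1,\theta)\in\mathbb R^{D+1}$. We apply Ramsey's theorem a bounded number of times, taking $M$ large enough that at least $(D+2)(s+2)$ terms remain.

*Step 1: a homogeneous subsequence.* For each $j\le D+1$, arrange that the $j$-subsets are either all linearly independent or all dependent. Let $r$ be the largest $j$ of the first kind. Then all vectors lie in one $r$-dimensional space. If $r=1$, all points coincide, and any one of them undercuts any $s$ others, with $B$ empty.

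Assume $r\ge2$, and take determinants within the $r$-dimensional space. By Ramsey's theorem and a choice of orientation, we may assume that the determinant of any $r$ vectors, taken in sequence order, is positive.

Fix $l\in[r-1]$. Choose $l-1$ vectors $I_-$ and $r-1-l$ later vectors $I_+$. For vectors $v_1,v_2,\dots$ that lie in this order between $I_-$ and $I_+$, and for $i<j$, put $\omega_{ij}=\det(I_-,v_i,v_j,I_+)>0$. The three-term Plücker identity gives the cross ratio
$$\chi_{1234}:=\frac{\omega_{13}\omega_{24}}{\omega_{12}\omega_{34}}=1+\frac{\omega_{14}\omega_{23}}{\omega_{12}\omega_{34}}>1 .$$
For five middle vectors, it follows that
$$(\chi_{1234}-1)(\chi_{2345}-1)=\frac{\omega_{14}\omega_{25}}{\omega_{12}\omega_{45}}=\chi_{1245}>1 .$$
So one of $\chi_{1234},\chi_{2345}$ is at least $2$.

For each $l$, color the $(r+2)$-subsets by whether their cross ratio is at least $2$, and pass to a monochromatic subsequence. By the preceding calculation, all these cross ratios are now at least $2$.

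*Step 2: a basis.* Name the first $r$ vectors $a_1,\dots,a_r$ and the last $r$ vectors $b_1,\dots,b_r$. At least $(r+1)s$ *middle* vectors lie between them. Define the linear functions
$$\psi_l(v)=\det(a_1,\dots,a_{l-1},v,b_{l+1},\dots,b_r),\qquad l\in[r].$$
They are positive on the middle vectors. If $v$ precedes $v'$ in the middle, then
$$\frac{\psi_{l+1}(v')/\psi_l(v')}{\psi_{l+1}(v)/\psi_l(v)}$$
is the cross ratio of $a_l,v,v',b_{l+1}$, with $I_-=(a_1,\dots,a_{l-1})$ and $I_+=(b_{l+2},\dots,b_r)$. Hence, for $l<l'$, the ratio $\psi_{l'}/\psi_l$ at least doubles from each middle vector to the next.

Let $K=2(D+1)/\delta$, and consider a combination $g=\sum_l\alpha_l\psi_l$. Call a middle vector $v$ *exceptional for $g$* if two nonzero terms $|\alpha_l\psi_l(v)|$ are within a factor $K$ of each other. The number of exceptional vectors is at most
$$\binom r2(2\log_2K+1)\le r^2K\le\delta s .$$
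At every other middle vector, one term dominates:
$$|g(v)|\in(1\pm\delta/2)\max_l|\alpha_l\psi_l(v)| .\tag{4}$$
In particular, the $\psi_l$ are linearly independent. Let $e_1,\dots,e_r$ be the dual basis, so that $\alpha_l=g(e_l)$.

The functions $\psi_{l+1},\dots,\psi_r$ vanish on $a_1,\dots,a_l$, so these vectors have the same span as $e_1,\dots,e_l$. Likewise, $b_l,\dots,b_r$ have the same span as $e_l,\dots,e_r$. Therefore
$$\operatorname{span}(a_1,\dots,a_l)\cap\operatorname{span}(b_l,\dots,b_r)=\mathbb Re_l .\tag{5}$$

*Step 3: the undercutting point.* Let $g_0$ be the first coordinate, which equals $1$ on every lifted point. At least $rs$ middle vectors are not exceptional for $g_0$. Among them, choose $s$ whose dominant term has the same index $l$, and let $Y$ be the corresponding points. By (4), these vectors satisfy
$$|g_0(e_l)\psi_l(v)|\ge1/(1+\delta/2).$$

Thus $g_0(e_l)\ne0$, and we can define $c$ by $(1,c)=e_l/g_0(e_l)$. By (5), $c=c(A,B)$, where $A$ and $B$ are the points whose lifts are $a_1,\dots,a_l$ and $b_l,\dots,b_r$.

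Any affine function $g$ is linear on the lifts. If $\theta\in Y$ and its lift $v$ is not exceptional for $g$, then (4) gives
$$|g(\theta)|\ge(1-\delta/2)\,|g(e_l)\psi_l(v)|\ge\frac{1-\delta/2}{1+\delta/2}\,|g(c)|\ge(1-\delta)|g(c)| .$$
At most $\delta s$ vectors are exceptional for $g$, so $c$ undercuts $Y$. ∎

**Boundedly Many Scales.** For part (b), the pigeonhole principle replaces Ramsey's theorem. Grouping points by their distance from the affine hull of earlier points is the device used for coresets in [EV05].

*Proof of Theorem 7(b).* Put $\eta=\delta/(8\cdot3^D)$ and $\xi=\delta\zeta/4$. For a nonempty set $E$, let $\operatorname{res}_E(\theta)$ be $\theta$ minus its projection onto the affine hull of $E$. This is affine in $\theta$, and it has length at most $4\sqrt D$ when $\theta$ and $E$ lie in the cube.

Let $\Gamma$ consist of the numbers $\pm(1+\eta)^j\eta\xi/(2\sqrt D)$, for $j=0,1,\dots$, up to the first magnitude above $4\sqrt D$. Call $\theta,\theta'$ *$E$-alike* if corresponding coordinates of their residuals compare in the same way with every member of $\Gamma$. Such points satisfy
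$$\|\operatorname{res}_E(\theta)-\operatorname{res}_E(\theta')\|\le\eta\big(\|\operatorname{res}_E(\theta')\|+\xi\big).\tag{6}$$

Start with all $M$ terms in a pool, and repeat the following $s$ times. Move any term from the pool to the end of $Y$. Then restrict the pool to a largest class of terms that are $E$-alike for every nonempty $E\subseteq Y$ with $|E|\le D$.

The classes are sign patterns of at most $Q=D(s+1)^D|\Gamma|$ affine functions on $\mathbb R^D$, so there are at most $(2Q+1)^D$ of them. If $M=(2(2Q+1)^D)^s$, which has the claimed size, a term $c$ remains in the pool. Take $A=(c)$ and $B$ empty.

Let $g$ be affine with $|g(c)|\ge\zeta\|\nabla g\|$. Since $D\le\delta s$, it suffices to rule out $D+1$ terms $\theta_0,\dots,\theta_D$ of $Y$, listed in order of selection, that all satisfy $|g(\theta_i)|<(1-\delta)|g(c)|$.

Write $\operatorname{res}_i$ for the residual with respect to $\{\theta_0,\dots,\theta_i\}$, and put $d_i=\|\operatorname{res}_{i-1}(\theta_i)\|$. Let $j\in\{0,\dots,D\}$ be largest such that $d_1,\dots,d_j\ge\xi$. Then
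$$\|\operatorname{res}_j(c)\|\le2\xi .$$
For $j=D$ this holds because the affine hull is the whole space. For $j<D$ it follows from (6) and $d_{j+1}<\xi$.

Now write
$$c-\theta_j=\operatorname{res}_j(c)+\sum_{i=1}^j\lambda_i(\theta_i-\theta_0).\tag{7}$$
For $1\le i\le j$, let $u_i=\operatorname{res}_{i-1}(\theta_i)/d_i$. This unit vector is orthogonal to $\operatorname{res}_j(c)$, and to $\theta_{i'}-\theta_0$ for $i'<i$. Also $\langle u_i,\theta_i-\theta_0\rangle=d_i$. By (6),
$$|\langle u_i,\theta-\theta_0\rangle-d_i|\le2\eta d_i\qquad\text{for }\theta\in\{\theta_i,\dots,\theta_j,c\}.$$

Taking the inner product of (7) with $u_i$ gives
$$|\lambda_i|\le4\eta+2\sum_{i'>i}|\lambda_{i'}| .$$
By downward induction, $\sum_i|\lambda_i|\le2\eta\,3^D=\delta/4$. Applying the linear part of $g$ to (7), we obtain
$$|g(c)|\le|g(\theta_j)|+2\xi\|\nabla g\|+\frac\delta4\cdot2|g(c)|<\Big(1-\delta+\frac\delta2+\frac\delta2\Big)|g(c)| ,$$
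a contradiction. ∎

## 5 Conclusion

Socially fair clustering by linear or affine subspaces has a $(1+\varepsilon)$-approximation parameterized by $k$, $q$ and $\varepsilon$ alone. The same holds for every monotone norm of the distances.

The algorithm is not a practical one. In particular, the function $f$ in Theorem 6(a) comes from hypergraph Ramsey numbers and has tower-type growth. We leave open whether $f$ can be made elementary while keeping the time polynomial in $L$, and what the best exponent in Theorem 6(b) is.
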